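# Is One Scenario Enough? A Scalar Hardness Proof for Decision-Preserving Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-preserving acquisition (DPA) asks for the cheapest training subset on which a model-selection protocol keeps its winners by given margins. The paper that introduced DPA proves it NP-hard for two models with strongly convex quadratic training objectives and linear validation. Its proof encodes Set Cover, using one parameter and one scenario for each element of the universe. We prove the same theorem with one scalar parameter, one scenario, and no set system. The two models differ only in regularization strength, and their validation gap equals the cost of the acquired data. Keeping half of the gap at half of the cost is then the Partition problem. Separately, we show that the same pair of models gives strong NP-hardness with unit costs and, with two scenarios, hardness of approximation within an exponential factor.

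## 1 Introduction

When models are compared on validation data, part of the training pool may be enough to reproduce the outcome. Anonymous (n.d.) formalize the search for the cheapest such part as *decision-preserving acquisition*. Their Theorem D.1 states that its optimal cost is NP-hard to compute, even when training has a closed-form solution. That theorem is their reason for developing the local search method VERDICT in place of an exact solver.

The original proof, the only one we know of, draws its hardness from the interaction of many scenarios. It first repairs a Set Cover instance so that a cover exists. It then turns sets into incidence vectors, solves a vector-valued training problem, and scales the margins so that each scenario tests whether one element is covered.

This interaction is unnecessary. DPA pushes the acquisition cost down while holding the validation gap up. If the two are **the same quantity**, an upper bound on the cost and an equal lower bound on the gap force a subset sum to take an exact value.

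**Contributions.**

- **A scalar proof.** We derive the full statement of Theorem D.1 from the identity "gap = cost". The only outside fact used is the NP-completeness of Partition.
- **A smaller hard class.** The proof works in every fixed dimension, including one, and under the default margin rule of the source paper's experiments.
- **Two complements.** The same models give strong NP-hardness and inapproximability. The main proof depends on neither.

## 2 Related work

### 2.1 Decision preservation

The closest work is Anonymous (n.d., Appendix D.2). We borrow its device of pairing a quadratic regularizer with a linear loss, which makes the trained parameter linear in the design. There, the parameter counts how often each element is covered. Here, it records the amount spent. We use none of that paper's results.

### 2.2 Hardness of training-subset selection

Number problems are a familiar source of hardness in data selection. Zhu et al. (2018, Section 4.5) remark that simple machine-teaching problems contain both Set Cover and Subset Sum. Pawelczyk et al. (2023, Appendix A.3) reduce Knapsack to a data-deletion problem, and Zhang et al. (2026, Theorem 6) reduce it to data selection for language models. Mohri et al. (2026) cast a cost-aware subset selection problem as minimum-cost knapsack. Sharma (2026) uses a signed form of Partition to show that tuning the Lasso on validation loss is hard. These results concern objectives other than the margin between two retrained models.

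### 2.3 Classical reductions

Setting each item's value equal to its size is the textbook way to find Partition inside Knapsack (Garey & Johnson, 1979, Section 3.2.1). Proving inapproximability by making a fallback solution very expensive goes back to Sahni & Gonzalez (1976). We claim neither idea. Our contribution is to observe that a comparison of two regularization strengths realizes the first directly.

## 3 Problem Setup

We need only the case of DPA with one quality level ($K=1$) and two models ($M=2$). Numerical inputs are rational and written in binary.

**Designs and Costs.** The pool consists of examples $z_1,\dots,z_N$ with costs $c_i>0$. A **design** $\alpha\in\{0,1\}^N$ selects a subset and costs
$$C(\alpha)=\sum_{i=1}^N c_i\alpha_i .$$
It is **admissible** if it selects at least $n_{\min}$ examples and costs at most $B$. Write $\mathbf 1$ for the full design. All our instances have $n_{\min}=1$ and $B=C(\mathbf 1)$, so every nonempty design is admissible.

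**Training and Validation.** Model $m\in\{1,2\}$ has a regularizer $R_m$ and a loss $\ell_m$. Training returns the minimizer $w_m^\star(\alpha)$ over $\mathcal W=\mathbb R^p$ of
$$L_m(w;\alpha)=R_m(w)+\frac1N\sum_{i=1}^N\alpha_i\,\ell_m(w;z_i).$$
Scenario $t\in\{1,\dots,T\}$ scores model $m$ by a functional $F_{m,t}$, and the lower score wins. The **gap** in favor of model 1 is
$$\Delta_t(\alpha)=F_{2,t}\big(w_2^\star(\alpha)\big)-F_{1,t}\big(w_1^\star(\alpha)\big).$$

**Margins and Objective.** Suppose that model 1 is the observed winner in every scenario, written $D_{\rm val}\equiv1$. Given margins $\gamma_t\ge0$, an admissible design is **decision-preserving** if $\Delta_t(\alpha)\ge\gamma_t$ for all $t$. Let $C^\star$ be the least cost of such a design.

In all our instances, the winners are those of the full design and
$$\gamma_t=\tfrac12\,\Delta_t(\mathbf 1).$$
We call this the **half-gap rule**. It is the default setting $\eta=0.5$ of Anonymous (n.d., Section 5).

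## 4 Hardness of Decision Preservation

### 4.1 A Single Scenario via Partition

Partition takes positive integers $a_1,\dots,a_n$ with total $A$ and asks whether some of them sum to $A/2$. It is NP-complete (Karp, 1972; Garey & Johnson, 1979).

**Theorem 4.1** (NP-Hardness of DPA)**.** *Computing $C^\star$ is NP-hard on instances that have*

1. *one quality level and per-point costs $c_i>0$;*
2. *two models on $\mathcal W=\mathbb R^p$, each with a strongly convex quadratic training objective;*
3. *$T=p$ scenarios, one per coordinate, with linear validation functionals and $D_{\rm val}\equiv1$.*

*This remains true for each fixed $p\ge1$ and with margins set by the half-gap rule.*

Without its last sentence, this is Theorem D.1 of Anonymous (n.d.). The proof is in Appendix A.1. It lets model $m$ minimize $w^2/(2m)-C(\alpha)w$, so that the trained parameters are $C(\alpha)$ and $2C(\alpha)$ and their difference is the cost. Table 1 compares the two arguments.

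Table 1: Ingredients of the two proofs.

| | Original proof | Appendix A.1 |
|---|---|---|
| Starting problem | Minimum-Cost Set Cover | Partition |
| Preprocessing | Add a costly universal set if needed | None |
| Data | Incidence vectors and separate costs | One list of numbers |
| Parameters and scenarios | One per universe element | One |
| Correctness | Match margins with covering constraints, then match costs | Gap equals cost |

### 4.2 Unit Costs and Approximation

The next two statements go beyond what Theorem D.1 asserts. Both hold under restrictions 1–3 and the half-gap rule.

**Proposition 4.2** (Strong NP-Hardness)**.** *When $p$ is part of the input, computing $C^\star$ is strongly NP-hard, even with all costs equal to $1$.*

**Proposition 4.3** (Inapproximability with Two Scenarios)**.** *Let $p=T=2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a number $V$ with $C^\star\le V\le 2^N C^\star$.*

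The proofs are in Appendix A.2. Proposition 4.2 is the source paper's covering argument specialized to graphs. We include it because the original reduction yields strong hardness as a by-product, and the present pair of models retains it.

## 5 Discussion and Limitations

**Where the difficulty lies.** In the scalar instance the gap is linear in $\alpha$, so a first-order response model predicts it exactly. For $N\ge2$, the relaxation to $[0,1]^N$ is solved by $\alpha=\frac12\mathbf 1$. Training, prediction of the margin, and the relaxed problem are all trivial, and the hardness comes from integrality alone.

**Scope and limitations.** The original proof is already elementary. Our simplification removes its preprocessing, its combinatorial encoding, and its growing dimension. The scalar instances are only weakly NP-hard, since the usual subset-sum dynamic program solves them in $O(NA)$ steps. This suffices for Theorem D.1, which asserts NP-hardness with arbitrary positive costs, and Proposition 4.2 covers small numbers. Like the original, our instances use linear losses and say nothing about typical datasets.

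## 6 Conclusion

One scenario is enough to make decision-preserving acquisition NP-hard. Two scalar models that differ only in regularization can have a validation gap equal to the acquisition cost, and preserving half of that gap as cheaply as possible solves Partition.

## References

Anonymous. Which examples preserve decisions? Verified inverse design for model selection. Manuscript under double-blind review, n.d.

Michael R. Garey and David S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum Press, 1972.

Clara Mohri, Amir Globerson, Haim Kaplan, Tomer Koren, and Yishay Mansour. Cost-aware learning. *arXiv:2604.28020*, 2026.

Martin Pawelczyk, Tobias Leemann, Asia Biega, and Gjergji Kasneci. On the trade-off between actionable explanations and the right to be forgotten. In *International Conference on Learning Representations*, 2023. arXiv:2208.14137.

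Sartaj Sahni and Teofilo Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23(3):555–565, 1976.

Dravyansh Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. *arXiv:2611.41887*, 2026.

Luyang Zhang, Jialu Wang, and Beibei Li. Pick the mixture, not the samples: Combinatorial data selection for LLMs. *arXiv:2610.14028*, 2026.

Xiaojin Zhu, Adish Singla, Sandra Zilles, and Anna N. Rafferty. An overview of machine teaching. *arXiv:1801.05927*, 2018.

## A Proofs

### A.1 Proof of Theorem 4.1 (NP-Hardness of DPA)

**The instance.** Let $a_1,\dots,a_N$ be a Partition instance with total $A$. Take $p=T=1$ and, for $m\in\{1,2\}$, set
$$c_i=a_i,\qquad z_i=Na_i,\qquad R_m(w)=\frac{w^2}{2m},\qquad \ell_m(w;z)=-zw,\qquad F_{m,1}(w)=w .$$
This instance can be written down in polynomial time.

**Gap equals cost.** The training objective
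$$L_m(w;\alpha)=\frac{w^2}{2m}-C(\alpha)\,w$$
is a strongly convex quadratic with minimizer $m\,C(\alpha)$. Hence
$$\Delta_1(\alpha)=2C(\alpha)-C(\alpha)=C(\alpha).$$

**Conclusion.** On the full design, model 1 wins with gap $A>0$, so $\gamma_1=A/2$. A design is therefore decision-preserving exactly when $C(\alpha)\ge A/2$, a condition that also makes it nonempty. Thus $C^\star\le A/2$ if and only if some design costs exactly $A/2$, which is the Partition question.

For any other fixed $p$, copy the construction into every coordinate: take $z_i=Na_i(1,\dots,1)$ and
$$R_m(w)=\frac{\|w\|_2^2}{2m},\qquad \ell_m(w;z)=-z^\top w,\qquad F_{m,t}(w)=w_t. \tag{1}$$
Training splits into $p$ copies of the scalar problem, so every scenario imposes the same constraint $C(\alpha)\ge A/2$. $\square$

### A.2 Proofs of Propositions 4.2 and 4.3 (Unit Costs and Approximation)

Use the models in (1) with $z_i=Nx_i$, where $x_i\in\mathbb Z^p$ and $\sum_i x_i$ has positive coordinates. Setting the gradient to zero gives $w_m^\star(\alpha)=m\sum_i\alpha_ix_i$, so the vector of gaps is $\sum_i\alpha_ix_i$. Model 1 wins every scenario on the full design. Under the half-gap rule, $\alpha$ is decision-preserving exactly when
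$$\sum_i\alpha_ix_i\ \ge\ \frac12\sum_i x_i\quad\text{coordinatewise}. \tag{2}$$

**Strong NP-hardness.** Vertex Cover asks whether a given graph has a set of at most $k$ vertices meeting every edge. It is NP-complete (Karp, 1972). Given a simple graph with $N$ vertices and $p\ge1$ edges, let $x_i\in\{0,1\}^p$ indicate the edges at vertex $i$, and set $c_i=1$.

For an edge $\{u,v\}$, condition (2) reads $\alpha_u+\alpha_v\ge1$. Hence $C^\star$ is the minimum size of a vertex cover. All numerators and denominators in the instance are $O(N)$, which proves Proposition 4.2. $\square$

**Inapproximability.** Given a Partition instance $a_1,\dots,a_n$ with total $A$, put $N=n+2$ and
$$x_i=(a_i,-a_i)\quad(i\le n),\qquad x_{n+1}=x_{n+2}=(0,A).$$
Give the last example cost $H=2^NN$, which has $O(N)$ bits, and give every other example cost $1$. Then $\sum_ix_i=(A,A)$. With $s=\sum_{i\le n}\alpha_ia_i$, condition (2) becomes
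$$\frac A2\ \le\ s\ \le\ (\alpha_{n+1}+\alpha_{n+2})A-\frac A2 .$$
A design that omits the last example satisfies this exactly when $\alpha_{n+1}=1$ and $s=A/2$.

If a partition exists, then $C^\star<N$, so $V\le2^NC^\star<H$. If none exists, every decision-preserving design contains the last example, so $V\ge C^\star\ge H$. Comparing $V$ with $H$ decides Partition, which proves Proposition 4.3. $\square$
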